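\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\spn}{span}
\newcommand{\I}{\mathcal I}
\allowdisplaybreaks

\begin{document}

\title{Minimum Polynomial Order for Representing a Wideband Signal Subspace as a Dominant Eigenspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signal subspace of a wideband array can be stored as a Hermitian matrix polynomial in frequency and read out as its dominant eigenspace. We determine how low the order of this polynomial can be. Consider $M$ sensors, $K\le M/2$ sources, and general noiseless responses with delay-bandwidth product $W$ and a bound $\kappa$ on their conditioning. Fitting the polynomial to projection matrices requires, in the worst case, order at least $\lfloor 2W\rfloor$ for any error tolerance below $1/2$. We prove that, for a small enough fixed tolerance and a large enough fixed $\kappa$, the minimum worst-case order is $(2K/(M-K)+o(1))W$ as $W\to\infty$. For $\kappa\ge2$ and tolerances below an absolute constant, we also determine the minimum order up to absolute constants, uniformly in all parameters. For a half-wavelength uniform linear array with fixed $K$ and relative bandwidth $\beta$, an order of at most $K\beta+2$ gives an error exponentially small in $M$ for all directions of arrival, and order one is enough if $K\beta<2$. Already for one plane wave, such low orders force a small eigenvalue gap.
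\end{abstract}

\section{Introduction}

When the signals received by an array cover a wide band, the subspace that they span changes with frequency. Selva \cite{Selva17,Selva22} proposed to describe this whole family of subspaces by one matrix polynomial. His method has two steps. A Hermitian polynomial is first fitted to the projection matrices of a set of frequency bins. Its value at any desired frequency is then rounded to the nearest projection matrix of the correct rank, which amounts to taking its dominant eigenspace. One of the two benefits reported for the method is a shorter description of the subspace. The length of this description is set by the polynomial order, which is selected numerically in \cite{Selva17}.

Several lines of work are related to this representation. Polynomial eigenvalue decompositions approximate the eigenvectors themselves \cite{McWhirter07}. The theory of minimal bases relates the degrees of the polynomial bases of a subspace and of its annihilator \cite{Forney75,VanDooren18}. Projected polynomials give local approximations of high order on matrix manifolds \cite{Gawlik18}, and parametric matrix models use the eigensystems of simple Hermitian families as function approximators \cite{Cook24}. To our knowledge, none of these works determines the order needed to reproduce a given family of subspaces as a dominant eigenspace over a band.

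In this paper we find that order, in the worst case over the well-conditioned responses of the model in \cite{Selva17}. With $M$ sensors and $K\le M/2$ sources, and without changing the rounding step, the order can be reduced asymptotically by a factor of at least $(M-K)/K$. Our main result is that, for small tolerances and a large enough conditioning bound, the reduced order is optimal, including its constant. The lower bound covers every Hermitian polynomial, however it is obtained and however small its eigenvalue gap. All results concern the representation of a noiseless subspace; we do not propose an estimator for noisy data.

The next section explains informally where the reduction comes from and gives the plan of the paper.

\subsection{Notation and main symbols}

\begin{itemize}
\item $A^H$ is the conjugate transpose of $A$, $[A]_{m,i}$ an entry, $\spn A$ the column space, and $\sigma_K(A)$ the $K$th largest singular value. The imaginary unit is $j$.
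\item $\|\cdot\|$ is the Euclidean or spectral norm. The distance between two subspaces of equal dimension is the spectral norm of the difference of their orthogonal projection matrices. It equals the largest distance from a unit vector of either one to the other.
\item The eigenvalues of a Hermitian $H$ are $\lambda_1\ge\dots\ge\lambda_M$. If $\lambda_K>\lambda_{K+1}$, then $\Pi_K(H)$ is the projection matrix onto the eigenvectors of the first $K$.
\item A polynomial has \emph{order} $Q$ if its degree is at most $Q$.
\item $\sinc x\equiv\sin(\pi x)/(\pi x)$ and $\I\equiv[-1/2,1/2]$.
\item A bounded function on $\mathbb R$ has \emph{spread} $W$ if its spectrum lies in $[-W/2,W/2]$. Equivalently, it is entire of exponential type at most $\pi W$.
\end{itemize}

The main symbols are the array response $A(x)$, its projection matrix $P(x)$, the representing polynomial $H(x)$, the noise-subspace dimension $N\equiv M-K$, and the minimum worst-case order $Q_*$ in (\ref{eq:Qstar}).

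\section{Effect of the rounding step, outline of the results, and paper organization}
\label{sec:outline}

Map a band of width $B$ affinely onto $x\in\I$, and let $W\equiv B\tau_{max}$, where $\tau_{max}$ is the length of the delay interval of the array. For a single endfire wave on a uniform linear array (ULA), the signal subspace is spanned by
\begin{equation}
\label{eq:endfire}
(1,z,\ldots,z^{M-1})^T,\qquad z=e^{j2\pi Wx/(M-1)}.
\end{equation}
A corner entry of $P(x)$ is $z^{M-1}/M$. It completes $W$ cycles in the band, so a polynomial that follows it has order at least about $2W$. However, (\ref{eq:endfire}) is also the dominant eigenvector of the Hermitian form
\[
v\mapsto-\sum_{m=1}^{M-1}|v_{m+1}-zv_m|^2,
\]
whose entries complete only $W/(M-1)$ cycles. A polynomial may therefore round to $P(x)$ while varying much more slowly than $P(x)$.

We show that a similar saving is available for every well-conditioned response, whatever the geometry. After an arbitrarily small perturbation, a polynomial basis of degree $n$ has an annihilator of degree $\lceil Kn/N\rceil$, and this annihilator takes the place of the differences $v_{m+1}-zv_m$.

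For the converse, the usual counting of sign changes is not available, because the entries of $H(x)$ need not resemble those of $P(x)$. We use instead a matrix function that contains no low frequencies and yet has a positive inner product with every traceless matrix that rounds correctly. A polynomial of low order behaves, somewhere in the band, like a low-pass function times a real exponential, and these two properties are incompatible.

Sec.~\ref{sec:model} gives the model and the two main theorems. Sec.~\ref{sec:constr} presents the construction and Sec.~\ref{sec:lower} the lower bounds. Sec.~\ref{sec:ula} treats plane waves on a ULA and the eigenvalue gap, and Sec.~\ref{sec:num} evaluates the bounds for the array in \cite{Selva17}. The longer derivations are in the appendices.

\section{Signal model and minimum order}
\label{sec:model}

Let $1\le K<M$. As in \cite[Sec.~III]{Selva17}, each source reaches each sensor through an arbitrary impulse response supported in $[-\tau_{max}/2,\tau_{max}/2]$ with a bounded Fourier transform. The $M\times K$ response $A(x)$ then has spread $W$. For $\kappa\ge1$, let $\mathcal A(W,\kappa)$ be the class of such responses with
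\begin{equation}
\label{eq:class}
\|A(x)\|\le1\ \ (x\in\mathbb R),\qquad \sigma_K(A(x))\ge1/\kappa\ \ (x\in\I).
\end{equation}
Let $P(x)$ be the projection matrix onto $\spn A(x)$.

A polynomial $H(x)$ with Hermitian $M\times M$ coefficients \emph{represents} this subspace with error $\epsilon$ if, for every $x\in\I$, we have $\lambda_K(H(x))>\lambda_{K+1}(H(x))$ and
\[
\|\Pi_K(H(x))-P(x)\|\le\epsilon .
\]
In the notation of \cite{Selva17}, $H$ plays the role of $\widehat P_1$ and $\Pi_K(H)$ that of $\widehat P_2$. Let $Q(A,\epsilon)$ be the least order of such a polynomial, and define
\begin{equation}
\label{eq:Qstar}
Q_*\equiv\sup_{A\in\mathcal A(W,\kappa)}Q(A,\epsilon).
\end{equation}

The first theorem gives the exact growth rate of $Q_*$.

\begin{theorem}
\label{th:sharp}
Fix $M$ and $K$, let $k\equiv\min(K,M-K)$, and fix $0<\epsilon<\lceil M/k\rceil^{-1/2}$. There is a finite $\kappa_0=\kappa_0(M,K,\epsilon)$, equal to $1$ if $K$ divides $M$, such that for every fixed $\kappa\ge\kappa_0$
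\begin{equation}
\label{eq:sharp}
\lim_{W\to\infty}\frac{Q_*}{W}=\frac{2k}{M-K}.
\end{equation}
The upper bound in (\ref{eq:sharp}) holds for all fixed $\epsilon>0$ and $\kappa\ge1$. For $K=1$, the lower bound holds for the plane wave (\ref{eq:endfire}).
\end{theorem}

The second theorem is not asymptotic, so it also covers large arrays, narrow bands and very small tolerances.

\begin{theorem}
\label{th:uniform}
There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. Let $K\le M/2$, $W>0$, $\kappa\ge2$ and $0<\epsilon\le\epsilon_0$, and let $\nu>W$ be the solution of $(\nu/W)^\nu=\kappa/\epsilon$. Then
\begin{equation}
\label{eq:uniform}
\frac{K\nu}{72M}-1\le Q_*\le\frac{24K\nu}{M}+4 .
\end{equation}
\end{theorem}

With $L\equiv\log(\kappa/\epsilon)$, this says that $Q_*+1$ is within absolute factors of
\[
1+\frac KM\Big(W+\frac{L}{\log(e+L/W)}\Big).
\]

For comparison, the weighted least-squares fit of \cite{Selva17}, applied to exact projection matrices at bins $x_r$, has the form
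\begin{equation}
\label{eq:fit}
H(x)=\sum_r d_r(x)P(x_r)
\end{equation}
with real scalar polynomials $d_r$ of order $Q$. Polynomials of this form obey a lower bound that does not decrease with $M$.

\begin{proposition}
\label{pr:fit}
For all $K<M$ and $W>0$, there is a response in $\mathcal A(W,1)$ for which every representation of the form (\ref{eq:fit}) with error below $1/2$ has $Q\ge\lfloor2W\rfloor$.
\end{proposition}

\begin{proof}
Let the first column of $A$ be $2^{-1/2}(e^{-j\pi Wx},e^{j\pi Wx},0,\ldots,0)^T$, and let the others be the coordinate vectors $e_3,\ldots,e_{K+1}$. Then $H$ is block diagonal. Its leading $2\times2$ block has equal diagonal entries, and $q\equiv[H]_{2,1}$ has order $Q$. The entry $[\Pi_K(H)]_{2,1}$ is either $0$ or $q/(2|q|)$, whereas $[P]_{2,1}=e^{j2\pi Wx}/2$. An error below $1/2$ thus forces $\mathrm{Re}\,(q(x)e^{-j2\pi Wx})>0$ on $\I$. So $\mathrm{Re}\,(e^{j\pi W}q(x))$ alternates in sign at the points $-1/2+i/(2W)$, $0\le i\le\lfloor2W\rfloor$.
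\end{proof}

\section{Construction of low-order representations}
\label{sec:constr}

We first replace the response by a polynomial matrix. Since a scalar factor does not change the span, we may use a weight, and this lowers the required degree to about $W$. Weighted polynomial interpolation of band-limited functions appears in \cite{Selva09}, and the window in our proof is that of \cite{Helms62}.

\begin{lemma}
\label{le:approx}
Let $A$ have spread $W$ and $\|A\|\le1$ on $\mathbb R$, and let $n\ge1$. There are a polynomial matrix $F$ of order $n$ and a continuous $w>0$ with $\|A-wF\|\le\delta_n$ on $\I$, where
\begin{equation}
\label{eq:da}
\delta_n=2(\pi W/4)^{n+1}/(n+1)!\,.
\end{equation}
If $n$ is even and $p\equiv\lfloor(n-W)/2\rfloor\ge2$, we may instead take
\begin{equation}
\label{eq:db}
\delta_n=ne^{-p^2/n}.
\end{equation}
\end{lemma}

We then turn $F$ into a Hermitian polynomial.

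\begin{lemma}
\label{le:alg}
Let $F$ be an $M\times K$ polynomial matrix of order $n\ge1$ that has rank $K$ on $\I$. Then $\spn F(x)$ can be represented with arbitrarily small error by a polynomial of any of the following orders:
\begin{enumerate}
\item[(i)] $2n$;
\item[(ii)] $2\lceil Kn/N\rceil$;
\item[(iii)] $1$, provided that $K(n+2)\le M$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Apps.~\ref{ap:approx} and \ref{ap:alg}. Part (ii) rests on the known fact that the Sylvester matrices of a generic polynomial matrix have full rank \cite{VanDooren18}; we include a short proof of the case we need. Part (iii) is a variant of the companion linearization.

Suppose that $A\in\mathcal A(W,\kappa)$ and $\kappa\delta_n<\epsilon\le1$. Then $F$ has rank $K$ on $\I$. A unit vector $Ac$ has $\|c\|\le\kappa$, so it is within $\kappa\delta_n$ of $wFc$. The two spans are therefore at distance at most $\kappa\delta_n$, and
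\begin{equation}
\label{eq:rule}
\kappa\delta_n<\epsilon\le1\ \Longrightarrow\ Q(A,\epsilon)\le\text{each order in Lemma~\ref{le:alg}}.
\end{equation}

For the upper bound in Theorem~\ref{th:sharp}, take an even $n=W+W^{2/3}+O(1)$. Then (\ref{eq:db}) tends to zero, and (i) and (ii) give $\limsup Q_*/W\le\min(2,2K/N)=2k/N$.

For the upper bound in Theorem~\ref{th:uniform}, take $n=\lceil6\nu\rceil$. From (\ref{eq:da}) and $m!\ge(m/e)^m$,
\[
\delta_n\le2\Big(\frac{\pi e}{24}\Big)^{n+1}\Big(\frac W\nu\Big)^{n+1}<\Big(\frac W\nu\Big)^{\nu}=\frac\epsilon\kappa .
\]
As $N\ge M/2$, part (ii) gives $Q_*\le2+4K(6\nu+1)/M\le4+24K\nu/M$.

\section{Lower bounds on the order}
\label{sec:lower}

\subsection{An extremal response}

Let $\mu\equiv\lceil M/k\rceil$. Split $\{1,\ldots,M\}$ into its $k$ residue classes modulo $k$, each of which has between $2$ and $\mu$ elements. Let $\Pi_0$ be the projection matrix onto the span of their indicator vectors. Let $E_*$ be the range of $\Pi_0$ if $K\le M/2$, and its kernel otherwise. In both cases $\dim E_*=K$. Fix $\epsilon'$ with $\epsilon<\epsilon'<\mu^{-1/2}$.

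We need a subspace $E_0$, at distance at most $\epsilon'-\epsilon$ from $E_*$, with a basis $b_1,\ldots,b_K$ such that $b_i$ is supported on $\{i,\ldots,i+N\}$.
\begin{itemize}
\item If $K$ divides $M$, take $E_0=E_*$ and the normalized indicator vectors. This basis is orthonormal.
\item Otherwise, perturb a basis matrix of $E_*$ slightly so that all its $K\times K$ minors are nonzero, and let $E_0$ be its span. A nonzero vector of $E_0$ then has at most $K-1$ zero entries. The support condition imposes $K-1$ linear constraints, so it has a nonzero solution $b_i$, and $[b_i]_i\ne0$. These vectors are in echelon form, hence independent.
\end{itemize}
Scale the basis matrix to have norm one, and let $1/\kappa_0$ be its smallest singular value. Define
\begin{equation}
\label{eq:extremal}
[A(x)]_{m,i}\equiv[b_i]_m\,e^{j(m-i-N/2)t},\qquad t\equiv\frac{2\pi W}{N}x .
\end{equation}
By the support condition, $A$ has spread $W$. Its singular values are constant, so $A\in\mathcal A(W,\kappa_0)$. Its span is $U(t)E_0$, where $U(t)\equiv\mathrm{diag}(e^{jmt})_{m=1}^M$, and the band is $|t|\le T/2$ with $T\equiv2\pi W/N$. For $K=1$ this is the span of (\ref{eq:endfire}). For $K\ge2$ it is a response of the general model, and we do not claim that it comes from plane waves.

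\subsection{Lower bound in Theorem~\ref{th:sharp}}

Let $[X_0]_{m,m'}=1$ if $m$ and $m'$ are distinct members of the same residue class, and let all other entries be zero. Then $\tr X_0=0$ and, in the semidefinite order,
\begin{equation}
\label{eq:X0}
2\Pi_0-I\preceq X_0\preceq\mu\Pi_0-I .
\end{equation}
Every nonzero entry of $X(t)\equiv U(t)X_0U(t)^H$ has the form $e^{j\ell t}$ with $|\ell|\ge k$.

Let $H$ represent (\ref{eq:extremal}) with error $\epsilon$, and view it as a polynomial in $t$. Subtract $(\tr H/M)I$, and change the sign of $H$ if $K>M/2$. The order does not increase. Now $H$ is traceless and nonzero, and $\Pi_k(H(t))$ is within $\epsilon'$ of $U(t)\Pi_0U(t)^H$.

Let $v_m$ be orthonormal eigenvectors of $H(t)$, and put $c\equiv1-\mu\epsilon'^2>0$. From (\ref{eq:X0}),
\begin{align*}
v_m^HX(t)v_m&\ge2(1-\epsilon'^2)-1\ge c &&(m\le k),\\
v_m^HX(t)v_m&\le\mu\epsilon'^2-1=-c &&(m>k).
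\end{align*}
Since $X$ and $H$ are traceless, it follows for $|t|\le T/2$ that
\begin{align}
\tr(H(t)X(t))&=\sum_m(\lambda_m-\lambda_k)\,v_m^HX(t)v_m\nonumber\\
&\ge c\,(\lambda_1-\lambda_M)\ge c\,\|H(t)\|.\label{eq:cert}
\end{align}
The size of the gap $\lambda_k-\lambda_{k+1}$ plays no role in this inequality. In App.~\ref{ap:osc} we prove the following.

\begin{lemma}
\label{le:osc}
Fix $c>0$ and a Hermitian matrix trigonometric polynomial $X(t)$ that contains only terms $e^{j\ell t}$ with integer $|\ell|\ge k$. Suppose that, for each $T$ in a sequence tending to infinity, a nonzero Hermitian polynomial $H_T$ of order $Q_T$ satisfies $\tr(H_T(t)X(t))\ge c\|H_T(t)\|$ for $|t|\le T/2$. Then $\liminf Q_T/T\ge k/\pi$.
\end{lemma}

This is a matrix counterpart of the principle that a real function with a spectral gap changes sign often \cite{Eremenko04}. With (\ref{eq:cert}) and $T=2\pi W/N$, it gives $\liminf Q(A,\epsilon)/W\ge2k/N$. This completes the proof of Theorem~\ref{th:sharp}.

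\subsection{Lower bound in Theorem~\ref{th:uniform}}

The preceding argument needs $W\to\infty$ and a tolerance that depends on $M/k$. For a uniform bound, we compare numbers of parameters. The class $\mathcal A(W,\kappa)$ allows independent changes of the subspace, larger than $\epsilon$, at $R\ge\nu/18$ frequencies. These changes have $2KNR$ real parameters, while $H$ has $(Q+1)M^2$. Because rounding is nonlinear and can be arbitrarily sensitive, the comparison needs a bound on its algebraic complexity, in the spirit of \cite{Warren68}. App.~\ref{ap:count} gives the proof.

\section{Application to uniform linear arrays}
\label{sec:ula}

Consider a ULA with half-wavelength spacing at the band center $f_o$, and let $\beta\equiv B/f_o$, so that $W=\beta(M-1)/2$. For distinct direction sines $\gamma_1,\ldots,\gamma_K\in[-1,1]$, the signal subspace is spanned by the vectors
\[
(1,z_i,\ldots,z_i^{M-1})^T,\qquad z_i\equiv e^{-j\pi(1+\beta x)\gamma_i}.
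\]
As in \cite{Selva17}, it is defined by continuity at the isolated frequencies where two of the $z_i$ coincide. Here the order need not grow with the aperture at all.

\begin{theorem}
\label{th:ula}
Fix $K$ and $\beta>0$. There are $c>0$ and $M_0$ such that, for all $M\ge M_0$ and all distinct directions, however close, the signal subspace has a representation with error $e^{-cM}$ and order at most $K\beta+2$. If $K\beta<2$, the order can be taken to be one.
\end{theorem}

\begin{proof}
Assume $M\ge2K$. We pass to a basis whose conditioning does not depend on the directions. Let $m_0\equiv\lceil M/2\rceil$ and $a(z)\equiv(z^{m-m_0})_{m=1}^M$. Let column $i$ of $\tilde A(x)$ be the divided difference $a[z_1,\ldots,z_i]$.

For $s\ge0$, this divided difference of $z^s$ is the sum of the $\binom{s}{i-1}$ monomials of degree $s-i+1$ in $z_1,\ldots,z_i$. For $s\ge1$, that of $z^{-s}$ is, up to sign, a sum of $\binom{s+i-2}{i-1}$ monomials of degree $s+i-1$ in their reciprocals. Here $s\le M/2$, and each $z_i^{\pm1}$ has spread $\beta$. Hence $\|\tilde A\|\le\sqrt{MK}\,M^{K-1}\le M^K$ on $\mathbb R$, and $\tilde A$ has spread $W'\equiv\beta(M/2+K)$.

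The Newton polynomials $\omega_l(z)\equiv\prod_{s<l}(z-z_s)$, $1\le l\le K$, have $\omega_l[z_1,\ldots,z_i]$ equal to $1$ if $l=i$ and to $0$ otherwise. Their coefficients, placed from position $m_0$ onwards, thus form a left inverse of $\tilde A$. Its norm is at most $\sum_l2^{l-1}<2^K$. So $\tilde A$ spans the signal subspace at every $x$, and
\begin{equation}
\label{eq:ulaclass}
M^{-K}\tilde A\in\mathcal A\big(W',(2M)^K\big).
\end{equation}

Let $d\equiv\lfloor K\beta/2\rfloor+1$, and let $n$ be the largest even integer with $Kn\le dN$. If $K\beta<2$, so that $d=1$, take instead the largest even $n$ with $K(n+2)\le M$. In both cases $n/M\to d/K>\beta/2=\lim W'/M$. By (\ref{eq:db}), $(2M)^K\delta_n$ is exponentially small in $M$. Now (\ref{eq:rule}) gives order $2d\le K\beta+2$, or order one, respectively.
\end{proof}

Orders far below $W$ have an unavoidable cost.

\begin{proposition}
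\label{pr:gap}
Let $W\ge4$, and let $H$ of order $Q$ represent (\ref{eq:endfire}) with error $1/4$. If $\|H\|\le1$ and $\lambda_1(H)-\lambda_2(H)\ge g$ on $\I$, then $g\le C(Q+1)^2/W^2$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
The vectors (\ref{eq:endfire}) at two points a distance $h\equiv(M-1)/(MW)$ apart are orthogonal. The dominant eigenspaces at such points are therefore at distance at least $1/2$. Write $\lambda(x)\equiv\lambda_1(H(x))$, and let $u$ be a unit dominant eigenvector at $x$. Then $u^HH(x\pm h)u\le\lambda(x\pm h)-g/4$. Bernstein's inequality for algebraic polynomials gives $\|H''\|\le C_1Q^2$ on $[-1/4,1/4]$. If $x\pm h$ lie in this interval, it follows that
\[
\lambda(x+h)-2\lambda(x)+\lambda(x-h)\ge g/2-C_1Q^2h^2 .
\]
Let $J\equiv\lfloor1/(4h)\rfloor\ge1/(8h)$, and sum over $x=ih$, $|i|<J$, with weights $J-|i|$. The weights add up to $J^2$, and the left side becomes $\lambda(Jh)-2\lambda(0)+\lambda(-Jh)\le4$. Hence $g\le(512+2C_1Q^2)h^2$, and $h\le1/W$.
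\end{proof}

In particular, a polynomial within $1/10$ of $P(x)$ itself has norm at most $1.1$, gap at least $0.8$ and representation error at most $1/9$. For the endfire wave, its order must therefore grow linearly with $M$, whereas the order in Theorem~\ref{th:ula} is bounded. Conversely, a bounded order forces a relative gap of $O(M^{-2})$. We prove no lower bound on the gaps produced by Lemma~\ref{le:alg}, and they may be much smaller than this.

\section{Numerical examples}
\label{sec:num}

The array in \cite{Selva17} has $M=10$, $\beta=0.12$ and $W=0.54$. The values below are evaluations of (\ref{eq:da}) and (\ref{eq:rule}) with $n=8$. They hold for all directions and involve no simulation. Table~II of \cite{Selva17} lists the Frobenius error of Chebyshev interpolation of $P(x)$, before rounding, so we convert our bounds to that norm through the factor $\sqrt{2K}$.
\begin{itemize}
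\item For $K=1$ we have $\kappa=1$ and $\delta_8<2.45\cdot10^{-9}$. Order one gives a Frobenius error below $3.5\cdot10^{-9}$. The table lists $0.16$ for order one and $1.2\cdot10^{-4}$ for order five.
\item For $K=2$, (\ref{eq:ulaclass}) gives $W'=0.84$, $\kappa=400$ and $\kappa\delta_8<5.3\cdot10^{-5}$. Order four gives a Frobenius error below $1.1\cdot10^{-4}$. The table lists $7.0\cdot10^{-3}$ for this order.
\end{itemize}

\section{Conclusions}

We have determined how far the order in the representation of \cite{Selva17} can be lowered. For $K\le M/2$ and under the conditions of Theorem~\ref{th:sharp}, the minimum worst-case order is asymptotic to $2KW/(M-K)$, while fitting projection matrices needs at least $\lfloor2W\rfloor$ for errors below $1/2$. Theorem~\ref{th:uniform} shows that, for small tolerances, the same factor $K/M$ governs the non-asymptotic regime. For a half-wavelength ULA with fixed $K$ and $\beta$, a bounded order gives an exponentially small error. Low orders force small eigenvalue gaps, and it remains open how much of the reduction can be retained when the polynomial is estimated from noisy bins.

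\appendices

\section{Weighted approximation of the response}
\label{ap:approx}

For (\ref{eq:da}), take $w=1$ and interpolate $A$ at the $n+1$ Chebyshev nodes of $\I$. The nodal polynomial is bounded by $2\cdot4^{-n-1}$ on $\I$, and Bernstein's inequality \cite{Boas54} gives $\|A^{(n+1)}\|\le(\pi W)^{n+1}$. The Hermite--Genocchi form of the remainder yields the bound.

For (\ref{eq:db}), let $\psi\equiv\sinc^p$ and $S\equiv W+p\le n-p$. The product $\psi A$ is square integrable and has spread $S$, so
\[
\psi(x)A(x)=\sum_{r\in\mathbb Z}\psi(r/S)A(r/S)\sinc(Sx-r).
\]
The terms with $|r|\le n/2$, divided by $\psi(x)$, add up to $w(x)F(x)$, where $F$ has order $n$ and
\[
w(x)=\pm\frac{\sin(\pi Sx)}{\psi(x)\prod_{|r|\le n/2}(Sx-r)} .
\]
Every zero of the numerator in $\I$ is cancelled, so we can choose the sign to make $w>0$ there. We have $\psi\ge(2/\pi)^p$ on $\I$ and $|\psi(y)|\le(\pi|y|)^{-p}$. The remaining terms, divided by $\psi(x)$, therefore have total norm at most
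\[
\sum_{|r|>n/2}\Big(\frac{S}{2|r|}\Big)^p\le\frac n{p-1}\Big(\frac Sn\Big)^p\le ne^{-p^2/n}.
\]

\section{Hermitian polynomials from polynomial bases}
\label{ap:alg}

For (i), take $H=FF^H$. For the other two parts we may perturb the coefficients of $F$ by an arbitrarily small amount. Since $F$ has full rank on the compact set $\I$, its span then changes by a uniformly small amount.

\subsection{Proof of (ii)}

Let $d\equiv\lceil Kn/N\rceil$. Consider the linear map $\ell\mapsto\ell F$ from polynomial rows of length $M$ and degree below $d$ to polynomial rows of length $K$ and degree below $n+d$. We claim that it is onto for a dense set of $F$. Surjectivity is the nonvanishing of some minor, which is a polynomial in the coefficients of $F$, so one example suffices.

Put $\rho_m\equiv\lfloor mn/N\rfloor$ for all integers $m$. This sequence is nondecreasing, with $\rho_{m+N}=\rho_m+n$ and $\rho_{m+K}\le\rho_m+d$. With indeterminates $y_{m,i}$, let
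\[
[F]_{m,i}=y_{m,i}\,x^{\rho_m-\rho_i}\quad(i\le m\le i+N),
\]
and let the other entries be zero. In both row spaces, give the monomial $x^a$ in position $m$ the weight $a+\rho_m$. The map preserves weights, so we can treat each weight $u$ separately.

At weight $u$, the domain has the positions $m\le M$ with $u-d<\rho_m\le u$. The target has the positions $i\le K$ with $u-d-n<\rho_i\le u$. If there are any, they form an interval $[i_1,i_2]$. Let $s\ge0$ be the least integer with $\rho_{i_1+s}>u-d$. Then $s\le N$. Also $\rho_{i_2+s}\le u$. This is clear if $s=0$, and otherwise
\[
\rho_{i_2+s}\le\rho_{i_1+s-1+K}\le\rho_{i_1+s-1}+d\le u .
\]
So the positions $i_1+s,\ldots,i_2+s$ belong to the domain. The square submatrix that they select has diagonal $y_{i+s,i}$, and all its nonzero entries are distinct indeterminates. Its determinant is thus a nonzero polynomial. Values of the $y_{m,i}$ for which these finitely many determinants are nonzero give the example.

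Now assume that the map is onto. Let the rows of $G(x)$ be a basis, over $\mathbb C$, of the polynomial rows of order $d$ that annihilate $F$. Let $x_0\in\I$, and let $v$ be a constant row with $vF(x_0)=0$. Then $vF(x)=(x-x_0)b(x)$ with $\deg b<n$, and $b=\ell F$ for some $\ell$ of degree below $d$. The row $v-(x-x_0)\ell(x)$ has order $d$, annihilates $F$, and equals $v$ at $x_0$. Hence $\ker G(x_0)=\spn F(x_0)$, and $H=-G^HG$ is a representation of order $2d$.

\subsection{Proof of (iii)}

Write $F=\sum_{i=0}^nF_ix^i$. After a perturbation, $[F_0,\ldots,F_n]$ has full column rank. Complete it to an invertible matrix $[F_0,\ldots,F_{n+1},Y]$, where $F_{n+1}$ has $K$ columns and $Y$ may be empty. Let $(c_0,\ldots,c_{n+1},y)$ be the coordinates of a vector $v$ in this basis. For $0<\eta\le1$, define a matrix $L_\eta$ by
\[
(c_0,\ldots,c_{n+1},y)\mapsto(c_1,\ldots,c_n,\,c_{n+1}/\eta,\,0,\,y).
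\]
The coordinates of $(xI-L_\eta)v$ are $xc_i-c_{i+1}$ for $i<n$, followed by $xc_n-c_{n+1}/\eta$, $xc_{n+1}$ and $(x-1)y$. Therefore
\begin{equation}
\label{eq:pencil}
\|v-F(x)c_0\|\le C\big(\|(xI-L_\eta)v\|+\eta\|v\|\big),
\end{equation}
where $C$ does not depend on $v$, $\eta$ or $x\in\I$.

The vectors $v=(F(x)+\eta x^{n+1}F_{n+1})c_0$ form a $K$-dimensional space on which $(xI-L_\eta)v=\eta x^{n+2}F_{n+1}c_0$. So the $K$ smallest singular values of $xI-L_\eta$ are $O(\eta)$, uniformly on $\I$. Applying (\ref{eq:pencil}) to $v\perp\spn F(x)$ shows that the other $M-K$ are at least $1/C-\eta$. Applying it to the right singular subspace of the $K$ smallest shows that this subspace is within $O(\eta)$ of $\spn F(x)$. It is the dominant eigenspace of
\[
x^2I-(xI-L_\eta)^H(xI-L_\eta)=x(L_\eta+L_\eta^H)-L_\eta^HL_\eta ,
\]
which has order one. Taking $\eta$ small completes the proof.

\section{Proof of Lemma~\ref{le:osc}}
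\label{ap:osc}

Suppose that $Q_T/T\to\varrho<k/\pi$ along a subsequence. Choose $\sigma$ with $\pi\varrho<\sigma<k$, and a smooth $\varphi$ with compact support in $(-1/2,1/2)$ such that $0\le\varphi\le\sigma/\pi$ and $\int\varphi>\varrho$. As is usual for weighted polynomials \cite{Saff97}, we compare $H_T$ with the logarithmic potential
\[
V(z)\equiv\int\varphi(s)\log|z-s|\,ds .
\]
This function is continuous on $\mathbb C$, harmonic off the support of $\varphi$, and satisfies $V(\bar z)=V(z)$.

In the upper half-plane, $V$ is the real part of a primitive of $\int\varphi(s)(z-s)^{-1}ds$. By the Plemelj formula, this Cauchy integral extends continuously to the real axis, with value $\alpha(s)-j\pi\varphi(s)$ for a real function $\alpha$. Hence, as $\zeta\to0$ and uniformly in $s\in\I$,
\begin{multline}
\label{eq:pot}
V(s+\zeta)-V(s)\\=\alpha(s)\,\mathrm{Re}\,\zeta+\pi\varphi(s)\,|\mathrm{Im}\,\zeta|+o(|\zeta|).
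\end{multline}

Consider $\log\|H_T(z)\|-TV(z/T)$. It is upper semicontinuous on $\mathbb C$ and subharmonic on the connected complement of $T\,\mathrm{supp}\,\varphi$. For large $T$ it tends to $-\infty$ at infinity, because $Q_T<T\int\varphi$. By the maximum principle, it attains its maximum over $\mathbb C$ at a real point $t_T=Ts_T$ with $s_T\in\mathrm{supp}\,\varphi$. The maximum is finite, so $H_T(t_T)\ne0$. Define
\[
G_T(z)\equiv e^{-\alpha(s_T)z}\,\frac{H_T(t_T+z)}{\|H_T(t_T)\|}.
\]
Maximality and (\ref{eq:pot}) with $\zeta=z/T$ give $\|G_T(z)\|\le e^{\sigma|\mathrm{Im}\,z|+o(1)}$, uniformly on compact sets.

By Montel's theorem, we can pass to a subsequence along which $G_T$ converges locally uniformly to an entire $G$, and $t_T$ converges modulo $2\pi$ to some $t_*$. Then
\[
\|G(0)\|=1,\qquad\|G(z)\|\le e^{\sigma|\mathrm{Im}\,z|}.
\]
The distance from $t_T$ to $\pm T/2$ tends to infinity, and the hypothesis is unaffected by positive scalar factors. So, for all real $t$,
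\[
\Phi(t)\equiv\tr\big(G(t)X(t+t_*)\big)\ge c\,\|G(t)\| .
\]

Choose $b>0$ with $\sigma+2\pi b<k$. Since $\Phi$ is continuous and nonnegative, and $\Phi(0)\ge c$, we have $\int\Phi(t)\sinc^2(bt)\,dt>0$. On the other hand, the entries of $G(t)\sinc^2(bt)$ are integrable and of exponential type below $k$. By the Paley--Wiener theorem \cite{Boas54}, their integrals against $e^{j\ell t}$ vanish for $|\ell|\ge k$. The same integral is therefore zero, which is a contradiction.

\section{Derivation of the lower bound in Theorem~\ref{th:uniform}}
\label{ap:count}

We use three published facts.
\begin{enumerate}
\item[(F1)] The degrees of the irreducible components of the complex zero set of $D$ polynomials of degree at most $3$ add up to at most $3^D$. The closure of a linear image of an irreducible variety has no larger dimension or degree than the variety \cite{Heintz83}.
\item[(F2)] An irreducible complex affine variety of dimension $q$ and degree $\Delta$ has $2q$-dimensional volume at most $\Delta\pi^qr^{2q}/q!$ in any open ball of radius $r$. This volume is at least $\pi^qr^{2q}/q!$ if the center lies on the variety \cite{Chirka89}.
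\item[(F3)] A real $N\times K$ matrix of independent standard normal entries has expected norm at most $\sqrt N+\sqrt K$ \cite{Davidson01}.
\end{enumerate}

\subsection{Interpolation nodes}

We claim that there are $R\ge\nu/18$ points $x_r\in\I$ and scalar functions $\ell_r$ of spread $W$ such that $\ell_r(x_r)=1$, $\ell_r(x_s)=0$ for $s\ne r$, and
\begin{equation}
\label{eq:leb}
\sum_r|\ell_r(x)|\le(\kappa/\epsilon)^{1/6}\qquad(x\in\mathbb R).
\end{equation}
Let $m\equiv\lfloor\nu/6\rfloor$. If $m<W$, take $R=\lfloor W/2\rfloor+1\ge(W+1)/3>\nu/18$ points with spacing $2/W$, and let $\ell_r(x)=\sinc^2(W(x-x_r)/2)$. The sum in (\ref{eq:leb}) is then at most one.

If $m\ge W$, take the $R=m+1$ points $x_r=-1/2+r/m$, $0\le r\le m$. Put $\omega\equiv\pi W/(2m)\le\pi/2$ and
\[
\ell_r(x)=\prod_{s\ne r}\frac{\sin(\omega(x-x_s))}{\sin(\omega(x_r-x_s))}.
\]
These functions have exponential type $\pi W/2$, and each denominator has modulus at least $W|r-s|/m^2$. The sum in (\ref{eq:leb}) is thus at most
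\[
\Big(\frac{m^2}W\Big)^m\frac{2^m}{m!}\le\Big(\frac{2em}{W}\Big)^m\le\Big(\frac\nu W\Big)^{\nu/6}=\Big(\frac\kappa\epsilon\Big)^{1/6}.
\]

\subsection{A family of responses}

Let $\theta\equiv10^{-4}$ and $a\equiv17\epsilon/\theta$. Choose $\epsilon_0$ so that $(17/\theta)\epsilon_0^{5/6}\le1/2$. Then $a\le1/2$ and $a(\kappa/\epsilon)^{1/6}\le\kappa/2$. For any complex $N\times K$ matrices $Z_r$ with $\|Z_r\|\le a$, the response
\[
A(x)=\frac1\kappa\begin{bmatrix}I_K\\ \sum_r\ell_r(x)Z_r\end{bmatrix}
\]
therefore lies in $\mathcal A(W,\kappa)$. Its span at $x_r$ is the graph of $Z_r$.

Let $H$ of order $Q_*$ represent this response with error $\epsilon$. A vector $v=(v_1,v_2)$ in the dominant eigenspace of $H(x_r)$ satisfies
\begin{align*}
\|v_2-Z_rv_1\|&\le\sqrt{1+a^2}\,\epsilon\,\|v\|,\\
\|v\|&\le\sqrt{1+a^2}\,\|v_1\|+\|v_2-Z_rv_1\| .
\end{align*}
These give $\|v_2-Z_rv_1\|\le3\epsilon\|v_1\|$. So that eigenspace is the graph of a matrix $\hat Z_r$ with
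\begin{equation}
\label{eq:graph}
\|\hat Z_r-Z_r\|\le3\epsilon .
\end{equation}

\subsection{Packing bound for the representable subspaces}

Let $D\equiv2KNR$ and $p\equiv(Q_*+1)M^2$. Consider all Hermitian polynomials of order $Q_*$ that have, at each $x_r$, an eigenvalue gap $\lambda_K>\lambda_{K+1}$ and a dominant eigenspace that is a graph. Let $\mathcal Z\subset\mathbb R^D$ be the set of the resulting tuples $(\hat Z_r)$.

Split $H(x_r)$ into blocks of sizes $K$ and $N$. The invariance of the graph reads
\[
H_{21}+H_{22}\hat Z_r-\hat Z_rH_{11}-\hat Z_rH_{12}\hat Z_r=0 .
\]
Over all $r$, these are $D$ real equations of degree at most $3$ in the $p$ real parameters of $H$ and the $D$ real parameters of $(\hat Z_r)$. The derivative with respect to $\hat Z_r$ is
\[
Y\mapsto(H_{22}-\hat Z_rH_{12})Y-Y(H_{11}+H_{12}\hat Z_r).
\]
The first matrix in parentheses has the $N$ smallest eigenvalues of $H(x_r)$, and the second has the $K$ largest. These sets are disjoint, so the derivative is invertible.

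Now let all $p+D$ variables be complex. By the implicit function theorem, each of our solutions lies on a $p$-dimensional component of the zero set. By (F1), $\mathcal Z$ is contained in a union of irreducible varieties in $\mathbb C^D$ of dimension at most $p$ and total degree at most $3^D$.

Suppose that some points of $\mathcal Z$ lie in a ball of radius $r_1$ and have mutual distances at least $2r_0$. The open balls of radius $r_0$ around them are disjoint and lie in a ball of radius $r_0+r_1$. Applying (F2) to each variety, we find that the number of points is at most
\begin{equation}
\label{eq:pack}
3^D(1+r_1/r_0)^{2p}.
\end{equation}
The same bound holds for any dilation of $\mathcal Z$.

\subsection{Comparison of measures}

Give $\mathbb R^D$ the standard Gaussian measure, and view its points as $R$-tuples of complex $N\times K$ matrices. Let $\Omega$ be the set of tuples whose matrices all have norm at most $8\sqrt N$. By (F3) and $K\le N$, each matrix has expected norm at most $4\sqrt N$. Markov's inequality and independence show that $\Omega$ has measure at least $2^{-R}$. Every point of $\Omega$ has Euclidean norm at most $8\sqrt{NKR}\le6\sqrt D$.

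Let $\mathcal Z'\equiv(8\sqrt N/a)\mathcal Z$. By (\ref{eq:graph}), every point of $\Omega$ is within
\[
(8\sqrt N/a)\cdot3\epsilon\sqrt{KR}\le\theta\sqrt D
\]
of a point of $\mathcal Z'$. Take a maximal set of points of $\mathcal Z'$ with norm at most $7\sqrt D$ and mutual distances at least $2\theta\sqrt D$. The balls of radius $3\theta\sqrt D$ around them cover $\Omega$. The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$, so each of these balls has Gaussian measure at most $(3\sqrt e\,\theta)^D$.

If $p\le D/4$, then (\ref{eq:pack}) gives
\[
2^{-R}\le3^D(8/\theta)^{D/2}(3\sqrt e\,\theta)^D=\big(9\sqrt{8e\theta}\big)^D<2^{-D},
\]
which is impossible because $D\ge R$. Hence
\[
(Q_*+1)M^2>\frac{KNR}{2}\ge\frac{KM\nu}{72},
\]
and this is the lower bound in (\ref{eq:uniform}).

\end{document}
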